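# Dynamic Pricing Can Lose a Square Root per Period in Stochastic Ride-Sharing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridesharing platforms reprice as drivers move. Cashore, Frazier and Tardos proposed the stochastic spatiotemporal pricing (SSP) mechanism, which re-solves a fluid program in every period, and showed that its approximate equilibria approach optimal welfare in large markets. Their argument gives no rate.

We determine the worst-case rate. We consider markets with $T\ge3$ periods, population size $k$, Poisson demand, bounded parameters and drivers entering at every location, in which every driver is within $\epsilon$ of a best response. For each $\epsilon\in[0,1]$ and large $k$, we construct such a market, with seven locations and one scenario, in which SSP can lose welfare of order $(\epsilon+k^{-1/2})^{2^{2-T}}$. We prove a matching upper bound in the fluid model and, up to a logarithmic factor, in finite markets with single-stage matching.

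Thus the worst-case exponent halves with every period. The population needed to guarantee near-optimal welfare is doubly exponential in $T$, even for exact equilibria. The lower bound extends to every pricing policy that supports optimal fluid welfare from every state.

## 1 Introduction

Ridesharing drivers look ahead. Whether a trip is worth accepting depends on what can be earned at its destination, and this depends on where other drivers go and how the platform responds. Prices therefore rest on a forecast of future earnings. Sampling noise, model error and inattention all make that forecast slightly wrong.

Cashore, Frazier and Tardos [2] show that dynamic pricing keeps such errors under control. Suppose that drivers optimize to within $\epsilon$ in a market of size $k$. Under their SSP mechanism, the welfare loss of every such equilibrium vanishes as $\epsilon\to0$ and $k\to\infty$. The proof moves backward through the periods and uses compactness at each step, so it does not say how large the market must be. A natural guess is a loss of order $\epsilon+k^{-1/2}$, with the horizon affecting only the constant.

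We show that the horizon enters the exponent. In the fluid model the worst-case loss has order $\epsilon^{1/2}$ with three periods, $\epsilon^{1/4}$ with four, and $\epsilon^{2^{2-T}}$ in general.

The square root comes from re-solving. At a quiet location, where only a fraction $\theta$ of drivers get a ride, expected surplus is of order $\theta^2$: a driver is rarely matched and gains little when she is. An error of order $\theta^2$ in earnings elsewhere can therefore double the supply there. SSP sees the extra drivers and cuts the price. This sends order $\theta$ additional trips downstream and lowers downstream earnings by order $\theta$. But trips sold one period earlier were priced on the original earnings, so their drivers come up short, and they foresee it. An error $\theta^2$ in one period becomes an error $\theta$ in the period before.

Our contributions are the following.

- In §3 we bound the sensitivity of the marginal value of a driver to supply. This replaces the compactness argument.
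- In §4 we prove that every $\epsilon$-equilibrium of a bounded market (Assumption 1) loses $O\big((\epsilon+\sqrt{(\log k)/k})^{2^{2-T}}\big)$ (Theorem 1). This covers the fluid model, and finite markets that use only the first stage of the matching process of [2].
- In §5 we construct bounded markets that attain this exponent, with or without the second stage (Theorem 2). In one of them, *every* exact equilibrium loses a constant for all $4\cdot10^8\le k\le2^{2^{T-1}}$.
- Also in §5, we extend the lower bound to all pricing policies that support optimal fluid welfare from every state (Proposition 1).

These are worst-case results. The construction is tuned to $\epsilon$ and $k$, and its constants are not meant to be realistic.

### 1.1 Related Work

The closest work is [2], whose theorems we cite by their arXiv numbering. We take from it the model, the mechanism, and the plan of comparing drivers' utilities with dual variables by backward induction. Its §5 shows that the small risk of going unmatched can defeat static prices. The same risk starts our cascade. To our knowledge, no rate was known for the robustness guarantees in its Theorems 2 and 3. That paper builds on Ma, Fang and Parkes [5], who support optimal dispatch as a subgame-perfect equilibrium when demand is known.

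Yardim, Goldman and He [9] show that the equilibrium of a Lipschitz mean-field game can require exponentially many agents in the horizon before it approximates the finite game. There, sampling error grows by a constant factor per period, and the rate in the number of agents stays $N^{-1/2}$. Secomandi [7] and Chen [3] show that re-solving can hurt in control problems without strategic agents.

Chaining squarings to degrade an exponent is a known idea. It appears in Sturm's error bounds for linear matrix inequalities [8], and in the games of Etessami and Yannakakis [4] whose very accurate approximate equilibria are far from exact ones. Our contribution is to show that SSP performs such squarings itself, and to count them exactly.

## 2 Model Description

We use the model of [2] with Poisson demand.

**Network Structure.** Drivers move among a finite set $\mathcal L$ of locations during periods $1,\dots,T$. A public scenario $\omega_t$ evolves on a tree. Each scenario has finitely many successors, while $\omega_1$ may take countably many values. The costs, entry and demand below may depend on the scenario.

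A trip from $\ell$ to $d$ takes one period and costs $c_{\ell d}\ge0$. Roads may be absent, as they must be to represent the on-trip and exit locations allowed in [2]. Every location has at least one outgoing road.

**Drivers and Riders.** In each period $M_\ell$ drivers enter at $\ell$, with mean $k\bar M_\ell$. The number of potential riders on a road is Poisson with mean $k\bar D_{\ell d}$, and their values have distribution $F_{\ell d}$. These variables are independent given the scenarios.

The inverse demand is $P_{\ell d}(g)=F_{\ell d}^{-1}(1-g/\bar D_{\ell d})$. As in [2], it is Lipschitz, strictly decreasing on $[0,\bar D_{\ell d}]$, and zero from $\bar D_{\ell d}$ on. We write $U_{\ell d}(g)=\int_0^gP_{\ell d}$.

**Prices and Driver Decisions.** The state is $(\omega_t,S)$, where $kS_\ell$ drivers are at $\ell$. The platform posts prices $p_{\ell d}$ as a function of the state, and riders with higher values request trips. A matching process, which does not see these values, makes at most one offer to each driver.

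Each driver chooses a threshold for every destination and a place to relocate to. She draws a fresh add-passenger disutility $X\sim\mathrm{Uniform}(0,C)$. She accepts an offer if $X$ is below the relevant threshold, earning $p_{\ell d}-X-c_{\ell d}$. Otherwise she relocates empty and pays the cost. We write $\mathcal V^i$ for the expected utility-to-go of driver $i$. Welfare is the value of the served riders, less costs and disutilities, divided by $k$.

**The Fluid Model.** In the fluid model, written $k=\infty$, counts are replaced by their means given the scenario. Drivers at a location share their thresholds and a relocation distribution, and probabilities are fractions of the population. Terms such as $1/k$ and $(\log k)/k$ are read as zero. Served riders have the mean value of the requesting riders, as in finite markets.

**Approximate Equilibria.**

**Definition 1.** A strategy profile is an *$\epsilon$-equilibrium* if the following holds after every history. For every driver, every offer she receives with positive probability (counting no offer as one), and almost every $X$, no other trip open to her in this period raises her expected utility-to-go by more than $\epsilon$. It is *exact* if $\epsilon=0$.

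The definitions in [2] also exempt a small volume of drivers from optimizing. We exempt nobody, which restricts our upper bound and strengthens our lower bound.

**Assumption 1.** A market is *$\Lambda$-bounded* if:

1. $|\mathcal L|$, $C$, $1/C$, all costs and all rider values are at most $\Lambda$;
2. $k/\Lambda\le M_\ell\le\Lambda k$ and $\operatorname{Var}M_\ell\le\Lambda k$;
3. from period 2 on, every $P_{\ell d}$ is $\Lambda$-Lipschitz.

The floor on entry lets earnings concentrate. Without it, a lone driver could face at most one expected request however large $k$ is.

## 3 Marginal Values in the Stochastic Fluid Model

A *plan* from $(\omega_t,S)$ specifies ride volumes $g_{\ell d}\ge0$ and empty volumes $h_{\ell d}\ge0$ at this and every later scenario. With $f=g+h$, it satisfies $\sum_df_{\ell d}=S_\ell$. The next supply is $\bar M+n$, where $n_d=\sum_\ell f_{\ell d}$. The fluid program of [2] maximizes the concave function

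$$
\mathbb E\sum_{\tau\ge t}\sum_\ell\Big[\sum_d\big(U_{\ell d}(g_{\ell d})-c_{\ell d}f_{\ell d}\big)-\frac{C(\sum_dg_{\ell d})^2}{2S_\ell}\Big].\tag{1}
$$

Its optimal value is $\Phi(\omega_t,S)$. The *loss* of a profile from a state is $\Phi$ minus the expected welfare from that state on.

Let $\psi(y)=\mathbb E(y-X)^+$. Given nonnegative prices at all scenarios, define backward in time

$$
\begin{aligned}
q_{\ell d}&=-c_{\ell d}+\mathbb E[\eta_d^{\rm next}],& b_\ell&=\max_dq_{\ell d},\\
y_\ell&=\max_d(p_{\ell d}+q_{\ell d})-b_\ell,\qquad& \eta_\ell&=b_\ell+\psi(y_\ell).
\end{aligned}\tag{2}
$$

The expectation is over the next scenario, and $\eta=0$ after period $T$. Thus $b_\ell$ is the value of the best empty trip, and $y_\ell$ is the margin of the best ride over it.

**Lemma 1.** *A plan is optimal if and only if, with $p=P(g)$, at every scenario and location*

$$
h_{\ell d}>0\Rightarrow q_{\ell d}=b_\ell,\qquad g_{\ell d}>0\Rightarrow p_{\ell d}+q_{\ell d}=b_\ell+y_\ell,\qquad\sum_dg_{\ell d}=S_\ell\min(1,y_\ell/C).\tag{3}
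$$

*All optimal plans have the same ride volumes.*

The *marginal values* $\eta(\omega_t,S)$ of an optimal plan are therefore determined by the state. We write

$$\bar\eta(n)=\mathbb E[\eta(\omega_{t+1},\bar M+n)\mid\omega_t].$$

The continuation of an optimal plan is optimal, so such a plan has $q_{\ell d}=-c_{\ell d}+\bar\eta_d(n)$.

**Lemma 2.** *In a $\Lambda$-bounded market, let $t\ge2$, $\eta=\eta(\omega_t,S)$ and $\eta'=\eta(\omega_t,S')$. Then*

1. $\Phi(\omega_t,S')\le\Phi(\omega_t,S)+\eta\cdot(S'-S)$;
2. $\|\eta-\eta'\|_\infty^2\le T\Lambda\,(\eta-\eta')\cdot(S'-S)$.

*In particular, $\|\eta-\eta'\|_\infty\le T\Lambda\|S-S'\|_1$.*

Part 2 is a cocoercivity inequality of the kind in [1]. Both lemmas are proved in Appendix A.

## 4 The Rate of Robustness of the SSP Mechanism

**Definition 2** ([2]). In each period, SSP computes an optimal plan from the observed state and posts the prices $P_{\ell d}(g^*_{\ell d})$.

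Requests on a road are then Poisson with mean $kg^*_{\ell d}$. The planned threshold is $x^*_\ell=\min(C,y^*_\ell)=C\sum_dg^*_{\ell d}/S_\ell$.

The matching process of [2] has two stages. The first splits the drivers at $\ell$ at random into pools with sizes proportional to $g^*_{\ell d}$, rounded up or down. Requests for $d$ are offered to pool $d$ in random order until either side runs out. The second stage offers leftover requests, in the same way, to drivers who have had no offer. *Single-stage matching* omits the second stage.

Call a driver *willing* if her disutility is below her threshold. If $w$ others in her pool are willing, the number of them ahead of her is uniform on $\{0,\dots,w\}$. With $R$ requests, she therefore gets a first-stage offer with probability

$$\min\big(1,R/(w+1)\big).\tag{4}$$

### 4.1 Upper and Lower Bounds

**Theorem 1** (Upper bound). *Consider SSP in a $\Lambda$-bounded market with $T\ge2$. Suppose that $k=\infty$, with either matching process, or that $3\le k<\infty$, with single-stage matching. For $\epsilon\in[0,1]$, every $\epsilon$-equilibrium has loss at most*

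$$K\alpha^{2^{2-T}},\qquad\text{where }\alpha=\epsilon+\sqrt{(\log k)/k},$$

*after every history. The factor $K$ is polynomial in $\Lambda$ and $T$.*

**Theorem 2** (Lower bound). *For every $T\ge3$ and $\theta\in(0,1]$ there is a 42-bounded market, with seven locations and one scenario, in which the following hold under SSP for either matching process and all $10^8\theta^{-2}\le k\le\infty$.*

1. *If $\epsilon+k^{-1/2}\ge\theta^{2^{T-2}}$, some $\epsilon$-equilibrium loses at least $10^{-4}\theta$ from the initial state.*
2. *If $k^{-1/2}\ge\theta^{2^{T-2}}$, exact equilibria exist, and all of them lose at least $10^{-4}\theta$ from the initial state.*

For $\epsilon\le1$ and $k\ge10^{16}$ we may take $\theta=\max(\epsilon,k^{-1/2})^{2^{2-T}}$. So the exponent in Theorem 1 is optimal for every $T\ge3$.

**Corollary 1.** *Fix $\Lambda\ge42$ and use single-stage matching. Let $k^*(T)$ be the least population size from which on every exact equilibrium of every $\Lambda$-bounded $T$-period market loses at most $10^{-5}$. For $T\ge6$,*

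$$T-1\le\log_2\log_2k^*(T)\le T+O(\log\log T).$$

*Proof.* For the lower bound, apply Theorem 2 with $\theta=1/2$ and $k=2^{2^{T-1}}$. For the upper bound, Theorem 1 gives loss at most $Kk^{-2^{-T}}$. This is at most $10^{-5}$ once $\log_2k\ge2^T\log_2(10^5K)$. ∎

We do not prove the upper bound for two-stage matching in finite markets. For that process, even the qualitative result of [2] relies on a property that is conjectured there.

### 4.2 Proof of Theorem 1

Here $O(\cdot)$ hides factors polynomial in $\Lambda$ and $T$, uniformly over periods. Supplies, their reciprocals, utilities and marginal values are all $O(1)$.

Let $e_t$ be the supremum of $|\mathcal V^i-\eta_\ell(\omega_t,S)|$ over period-$t$ histories, locations $\ell$ and drivers $i$ at $\ell$. Set $e_{T+1}=0$.

Fix a period-$t$ history and put $\xi=\alpha+e_{t+1}$. Stars mark the plan computed by SSP, while $g,h,f$ are the expected equilibrium volumes. Let $\hat n$ be the realized arrival volumes and $n=\mathbb E\hat n$. The *forecast error* is

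$$u=\bar\eta(n)-\bar\eta(n^*).$$

Define

$$q_{\ell d}=q^*_{\ell d}+u_d,\quad b_\ell=\max_dq_{\ell d},\quad y_{\ell d}=p_{\ell d}+q_{\ell d}-b_\ell,\quad\delta_\ell=b_\ell-b^*_\ell.$$

Then $|\delta_\ell|\le\|u\|_\infty$, and (3) gives

$$y_{\ell d}=y^*_\ell+u_d-\delta_\ell\qquad\text{whenever }g^*_{\ell d}>0.\tag{5}$$

Let $r^i_d$ be the probability that driver $i$ at $\ell$ is offered destination $d$. The next lemma is proved in Appendix B.

**Lemma 3.** *For every $\nu\ge0$:*

1. *With probability at least $1-k^{-2}$, $\|\hat n-n\|_1=O(\alpha)$. A driver's offer does not depend on her own disutility or action, and changing these moves $\hat n$ by $O(1/k)$.*
2. $g_{\ell d}\le g^*_{\ell d}\le S_\ell r^i_d+O(\alpha)$.
3. *If all thresholds at $\ell$ for $d$ are at least $x^*_\ell-\nu$, then $g_{\ell d}\ge g^*_{\ell d}-O(\nu+\alpha)$.*
4. *If they are all at most $x^*_\ell+\nu$, then $r^i_dx^*_\ell/C\ge g^*_{\ell d}/S_\ell-O(\nu+\alpha)$.*

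**How do drivers respond to the forecast error?**

**Lemma 4.** *For every location $\ell$, driver $i$ at $\ell$, and destination $d$:*

1. $\mathcal V^i=b_\ell+\sum_{d'}r^i_{d'}\psi(y_{\ell d'})+O(\xi)$.
2. *Either $h_{\ell d}=O(\xi)$, or $q_{\ell d}\ge b_\ell-O(\xi)$.*
3. *Either $g^*_{\ell d}=O(\xi)$, or all thresholds at $\ell$ for $d$ are within $O(\xi)$ of $\min(C,y_{\ell d}^+)$.*

*Proof.* A driver arriving at $d$ has utility-to-go within $e_{t+1}$ of $\eta_d(\omega_{t+1},M/k+\hat n)$. Give an empty trip to $d$ the nominal value $q_{\ell d}$, and a ride the nominal value $b_\ell+y_{\ell d}-X$.

Condition on her offer $o$ and on $X$. By Lemmas 2 and 3(1) and the variance bound on $M$, each trip open to her has expected utility within

$$O\big(\xi+\mathbb E[\|\hat n-n\|_1\mid o]\big)$$

of its nominal value. Her chosen trip is thus nominally optimal up to an error of this order. Averaging over $o$ and $X$ gives part 1.

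Call an offer rare if its probability is at most $1/k$. For all other offers, Lemma 3(1) shows that the error is $O(\xi)$. Rare offers account for $O(1/k)$ volume, which gives part 2.

If $d$ is rare for some driver, then $g^*_{\ell d}=O(\xi)$ by Lemma 3(2). Otherwise every driver accepts $d$ when $X<y_{\ell d}-O(\xi)$ and declines when $X>y_{\ell d}+O(\xi)$. This gives part 3. ∎

**Lemma 5.** *There is $\zeta=O(\xi)$ such that*

$$f_{\ell d}>f^*_{\ell d}+\zeta\ \Rightarrow\ u_d\ge\delta_\ell-\zeta,\qquad\quad f_{\ell d}<f^*_{\ell d}-\zeta\ \Rightarrow\ u_d\le\delta_\ell.$$

*Proof.* In the first case $h_{\ell d}>\zeta$, because $g\le g^*$. For suitable $\zeta$, Lemma 4(2) gives

$$u_d-\delta_\ell=(q_{\ell d}-b_\ell)+(b^*_\ell-q^*_{\ell d})\ge-\zeta.$$

For the second implication, suppose $u_d>\delta_\ell$. Then $q^*_{\ell d}<b^*_\ell$, so $h^*_{\ell d}=0$. If $g^*_{\ell d}>0$, then $y_{\ell d}>y^*_\ell$ by (5), and Lemmas 4(3) and 3(3) give $g_{\ell d}\ge g^*_{\ell d}-O(\xi)$. Hence $f_{\ell d}\ge f^*_{\ell d}-\zeta$. ∎

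**Each period costs at most a square root, and the last two cost none.**

**Lemma 6.** *We have $\|u\|_\infty=O(\sqrt\xi)$. If $t\ge T-1$, then $\|u\|_\infty=O(\xi)$.*

*Proof.* Since $\sum_d(f_{\ell d}-f^*_{\ell d})=0$,

$$u\cdot(n-n^*)=\sum_{\ell,d}(u_d-\delta_\ell)(f_{\ell d}-f^*_{\ell d}).$$

Every term is at least $-O(\zeta)$. This is immediate when $|f_{\ell d}-f^*_{\ell d}|\le\zeta$, and follows from Lemma 5 otherwise. Lemma 2(2) and Jensen's inequality now give

$$\|u\|_\infty^2\le T\Lambda\,u\cdot(n^*-n)=O(\xi).$$

If $t=T$, then $u=0$. Let $t=T-1$. The last-period program separates by location, so $\bar\eta_d$ depends only on $n_d$. By Lemma 2 it is nonincreasing and $O(1)$-Lipschitz.

Suppose $\max_du_d>|\mathcal L|\zeta$. List the coordinates of $u$ in decreasing order, and stop at the first gap larger than $\zeta$ or at the end. The listed locations form a set $H$ on which $u_d>0$, and hence $n_d<n^*_d$. Also $u_d>u_{d'}+\zeta$ for $d\in H$ and $d'\notin H$.

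By Lemma 5, no origin has both a deficit above $\zeta$ on a road into $H$ and an excess above $\zeta$ on a road into its complement. In either case its net deficit into $H$ is at most $|\mathcal L|\zeta$. Therefore

$$\sum_{d\in H}(n^*_d-n_d)\le|\mathcal L|^2\zeta.$$

All terms are positive, so the Lipschitz bound gives $\max_du_d=O(\zeta)$. Listing in increasing order, with deficits and excesses exchanged, gives $\min_du_d\ge-O(\zeta)$. ∎

**Lemma 7.** *With $\nu=\xi+\|u\|_\infty$, we have $g^*_{\ell d}-g_{\ell d}=O(\nu)$ and $\mathcal V^i=\eta_\ell+O(\nu)$.*

*Proof.* By (5) and Lemma 4(3), either $g^*_{\ell d}=O(\nu)$ or all thresholds for $d$ are within $O(\nu)$ of $x^*_\ell$. In both cases the conclusions of Lemma 3(3) and 3(4) hold with error $O(\nu)$. The former is the first claim.

Let $r^i=\sum_dr^i_d\le1$. Summing the latter over $d$ gives $(1-r^i)x^*_\ell/C=O(\nu)$. Since $\psi(y^*_\ell)\le y^*_\ell x^*_\ell/C$ and $y^*_\ell\le\Lambda$, we get $(1-r^i)\psi(y^*_\ell)=O(\nu)$.

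Offers occur only where $g^*_{\ell d}>0$, and $\psi$ is 1-Lipschitz. So Lemma 4(1) and (5) give

$$\mathcal V^i=b^*_\ell+r^i\psi(y^*_\ell)+O(\nu)=\eta_\ell+O(\nu).\qquad∎$$

Let $\nu_t$ be the supremum of $\nu$ over period-$t$ histories. Lemma 7 says that $e_t=O(\nu_t)$. With Lemma 6, this gives a polynomial $K_0\ge1$ such that

$$\nu_T,\ \nu_{T-1}\le K_0\alpha,\qquad\nu_t\le K_0\sqrt{\nu_{t+1}}\quad(t\le T-2).$$

By induction, $\nu_t\le K_0^2\alpha^{2^{t+1-T}}$ for $t\le T-1$. Since $\alpha\le2$, every $\nu_t$ is $O(\alpha^{2^{2-T}})$.

**Small forecast errors lose little welfare.** Return to the fixed history. Let $w$ and $w^*$ be the expected current-period welfare in equilibrium and under the plan. Let $s_{\ell d}\le\Lambda$ be the mean surplus of a requesting rider.

Drivers' current rewards equal their utility-to-go minus their continuation utility. So (3) and Lemma 7 give

$$
\begin{aligned}
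w^*&=\sum g^*_{\ell d}s_{\ell d}+S\cdot\eta-n^*\cdot\bar\eta(n^*),\\
w&=\sum g_{\ell d}s_{\ell d}+S\cdot\eta-n\cdot\bar\eta(n)+O(\nu).
\end{aligned}
$$

Apply Lemma 2(1) at the realized next supply $S'$. Since $\eta$ is Lipschitz and $\mathbb E\|S'-\bar M-n\|_1=O(\alpha)$,

$$\Phi(\omega_t,S)\le w^*+\mathbb E\Phi(\omega_{t+1},S')+\bar\eta(n)\cdot(n^*-n)+O(\alpha).$$

Combining these,

$$\Phi(\omega_t,S)-w-\mathbb E\Phi(\omega_{t+1},S')\le\sum(g^*_{\ell d}-g_{\ell d})s_{\ell d}+n^*\cdot u+O(\nu)=O(\nu).$$

The loss is the expected sum of the left side over the remaining periods. This proves Theorem 1. ∎

## 5 The Cost of Re-Solving

We now construct the market of Theorem 2. Its locations are a junction $\mathsf J$, a busy hub $\mathsf H$, a quiet suburb $\mathsf Q$, a bridge $\mathsf B$, an airport $\mathsf A$, the outskirts $\mathsf O$ and an exit $\mathsf Z$. Exactly $k$ drivers enter every location in every period, and $C=1$. Put

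$$\beta_t=10^{-4}\theta^{2^{t-1}},\qquad\text{so that }\beta_{t+1}=10^4\beta_t^2.$$

The roads in period $t$ are as follows.

| Road | Open when | Cost | Inverse demand |
|---|---|---|---|
| $\mathsf J\to\mathsf H$ | $t\le T-2$ | 40 | no riders |
| $\mathsf H\to\mathsf Z$ | always | 0 | $40.5+\beta_t(3-g)$ on $[0,3]$, then linear down to $0$ at $g=4$ |
| $\mathsf H\to\mathsf B$ | $t\le T-2$ | 6 | $(42-500\beta_t-g)^+$ |
| $\mathsf O\to\mathsf B$ | $t=1$ | 6 | $16(1-g/\beta_1)^+$ |
| $\mathsf Q\to\mathsf A$ | always | 6 | $(1-g)^+$ |
| $\mathsf A\to\mathsf Z$ | always | 0 | $(8-g)^+$ |
| $\mathsf J\to\mathsf Q$, $\mathsf B\to\mathsf A$, and $\mathsf Q,\mathsf O,\mathsf Z\to\mathsf Z$ | always | 0 | no riders |

This market is 42-bounded. After any history, $S_{\mathsf J}=S_{\mathsf O}=1$, while $S_{\mathsf H},S_{\mathsf Q}\in[1,2]$ and $S_{\mathsf B}\in[1,3]$. From period 2 on, $S_{\mathsf A}\in[2,6]$.

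The plan sends junction drivers to the hub. We will show that they go to the suburb, because they expect the next period's junction drivers to do the same.

### 5.1 The SSP Prices

At a period-$t$ state, write $\beta=\beta_t$ and $z=\frac32-S_{\mathsf B}\le\frac12$.

**Lemma 8.** *An optimal plan has the following form.*

1. *All drivers at $\mathsf A$ carry riders, at price $8-S_{\mathsf A}$.*
2. *The ride volume on $\mathsf Q\to\mathsf A$ is $g_{\mathsf Q}=z^+S_{\mathsf Q}/(2S_{\mathsf Q}+1)$ if $t<T$, and zero if $t=T$.*
3. *All drivers at $\mathsf H$ carry riders. The price to $\mathsf Z$ is $40.5+a$ for some $a\in[\beta,3\beta]$.*
4. *If $t\le T-2$, all drivers at $\mathsf J$ go to $\mathsf H$. The ride volumes $g_{\mathsf H}$ and $g_{\mathsf O}$ into $\mathsf B$ satisfy*
$$g_{\mathsf O}\le\beta,\qquad z^*:=\tfrac12-g_{\mathsf H}-g_{\mathsf O}\in[300\beta,302\beta].$$
*The price on $\mathsf H\to\mathsf B$ is $41.5+a-\frac23z^*$. For $t=1$, the price on $\mathsf O\to\mathsf B$ is $1+g_{\mathsf O}-\frac23z^*$.*

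*Proof.* We build the plan forward in time and verify (3). Drivers not mentioned take the zero-cost road out of their location.

For $t\le T-2$, choose $(z^*,g_{\mathsf O})$ to solve

$$z^*=\tfrac35(500\beta+a-g_{\mathsf O}),\qquad g_{\mathsf O}=\mathbf 1\{t=1\}\,\frac{\beta(15+\frac23z^*)}{16+\beta},$$

where $g_{\mathsf H}=\frac12-z^*-g_{\mathsf O}$ and $a=\beta(3-S_{\mathsf H}+g_{\mathsf H})$. On the box $[300\beta,302\beta]\times[0,\beta]$ we have $g_{\mathsf H}\in[0.46,0.5]$ and $a\in[\beta,3\beta]$. The right sides therefore map the box continuously into itself, and a solution exists. Substitution gives the stated prices. For $t\ge T-1$, take $a=\beta(3-S_{\mathsf H})$.

At $\mathsf A$ the margin is $8-S_{\mathsf A}\ge1$. So (3) holds, and $\eta_{\mathsf A}=7.5-S_{\mathsf A}$.

For $t<T$ the next airport supply is $\frac52-z+g_{\mathsf Q}$, so

$$\eta_{\mathsf B}=\eta_{\mathsf A}^{\rm next}=5+z-g_{\mathsf Q}\le5.5.$$

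Empty trips on roads of cost 6 are thus worse than exit. A ride from $\mathsf Q$ has margin $z-2g_{\mathsf Q}$, which equals $g_{\mathsf Q}/S_{\mathsf Q}$ if $z>0$ and is nonpositive otherwise. In period $T$ its margin is negative. So (3) holds at $\mathsf Q$.

For $t\le T-2$, the next state has $S_{\mathsf Q}=1$ and $z=z^*$. Hence

$$\eta_{\mathsf B}^{\rm next}=5+\tfrac23z^*,\qquad\eta_{\mathsf Q}^{\rm next}=(z^*)^2/18.$$

Every ride from $\mathsf H$ therefore has margin $40.5+a$, as it also does when $t\ge T-1$. So (3) holds there, and $\eta_{\mathsf H}=40+a$. In period 1, a ride from $\mathsf O$ has margin $g_{\mathsf O}$, as (3) requires.

Finally, at $\mathsf J$ for $t\le T-2$,

$$\eta_{\mathsf H}^{\rm next}-40\ge\beta_{t+1}=10^4\beta^2>(302\beta)^2/18\ge\eta_{\mathsf Q}^{\rm next}.\qquad∎$$

### 5.2 Proof of Theorem 2

Let $\sigma=k^{-1/2}$, so $\sigma\le\beta_1$. We write the argument for finite $k$. For the fluid model, replace normalized counts by volumes and set $\sigma=0$.

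We use two elementary facts. If $R$ is Poisson with integer mean $N\ge1$, then by Stirling's bounds

$$\rho(N):=\frac{\mathbb E(N-R)^+}{N}=\frac{N^Ne^{-N}}{N!}\in\Big[\frac1{e\sqrt N},\frac1{\sqrt{2\pi N}}\Big].\tag{6}$$

Also $\mathbb E(\mathbb EY-Y)^+\le\frac12\operatorname{sd}Y$ for any random variable $Y$, so

$$\mathbb E\min(Y,R)\ge\min(\mathbb EY,\mathbb ER)-\tfrac12(\operatorname{sd}Y+\operatorname{sd}R).\tag{7}$$

Consider any profile in which drivers at $\mathsf A$, $\mathsf Q$ and $\mathsf H$ best respond exactly after every history. Write $\mathcal V(\ell)$ for the utility-to-go of an arbitrary driver at $\ell$.

Airport drivers accept every offer and earn $(7.5-S_{\mathsf A})(1-\rho(kS_{\mathsf A}))$. From period 2 on, (6) gives

$$7.5-S_{\mathsf A}-2\sigma\le\mathcal V(\mathsf A)\le7.5-S_{\mathsf A}.\tag{8}$$

Continuation utilities at $\mathsf A$ and $\mathsf B$ thus lie in $[0,5.5]$. It follows that exit is better than an empty trip of cost 6, that $\mathcal V(\mathsf Q)\ge0$, and that hub drivers accept every offer.

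Total requests at the hub are Poisson with mean $kS_{\mathsf H}\le2k$. By symmetry and (6), a hub driver goes without a ride with probability at least $\sigma/4$. In particular,

$$\mathcal V(\mathsf H)\le40+3\beta_{T-1}-10\sigma\qquad\text{in period }T-1.\tag{9}$$

**Extra drivers in the suburb devalue the bridge.** The plan values the bridge at $5+\frac23z$. Once the suburb's supply doubles, re-solving lowers the coefficient to $\frac35$.

**Lemma 9.** *If $2\le t\le T-1$ and $S_{\mathsf Q}=2$, then $\mathcal V(\mathsf B)\le5+\frac35z+7\sigma$.*

*Proof.* Let $G$ count the rides from $\mathsf Q$. By (8), $\mathcal V(\mathsf B)\le5+z-\mathbb EG/k$, which suffices if $z\le0$.

Suppose $z>0$. The number $R$ of requests is Poisson with mean $kg_{\mathsf Q}$, where $g_{\mathsf Q}=\frac25z$. There is one pool, so the second matching stage adds nothing.

By (4), a driver's offer probability given $R=j$ is $j$ times a nonincreasing function of $j$. The law of $R$ given an offer is therefore its size-biased law, which is that of $1+R$, reweighted by a nonincreasing function. Hence

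$$\mathbb E[R\mid\text{offer}]\le kg_{\mathsf Q}+1.$$

The next airport supply is at most $\frac52-z+R/k$. By (8), accepting an offer yields at least

$$(1-g_{\mathsf Q})-6+(5+z-g_{\mathsf Q}-1/k-2\sigma)-X\ \ge\ z/5-3\sigma-X.$$

So every threshold is at least $z/5-3\sigma$. The number $Y$ of willing drivers then has mean at least $k(g_{\mathsf Q}-6\sigma)$ and variance at most $k/2$. Since $G=\min(Y,R)$ and $\operatorname{Var}R\le k/5$, (7) gives $\mathbb EG/k\ge\frac25z-7\sigma$. ∎

**A devalued bridge makes the hub unattractive one period earlier.**

**Lemma 10.** *Let $t\le T-2$. Suppose that after some period-$t$ history all junction drivers go to $\mathsf Q$. Then $\mathcal V(\mathsf H)<40$ at that history. If $t=1$, accepting an offer at $\mathsf O$ is strictly worse than exit.*

*Proof.* Let $G$ count the rides on $\mathsf H\to\mathsf B$ and $R$ the requests, and put $\Delta=(g_{\mathsf H}-G/k)^+$. The first matching stage ensures $G\ge\min(R,kg_{\mathsf H}-1)$. Thus

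$$\mathbb E\Delta\le1/k+\tfrac12\sqrt{g_{\mathsf H}/k}\le\sigma.$$

The next state has $S_{\mathsf Q}=2$ and $z\le\frac12-G/k\le z^*+\beta+\Delta$. By Lemma 9 and $z^*\ge300\beta$, the continuation utility at the bridge is at most

$$5+\tfrac35(z^*+\beta+\Delta)+7\sigma\ \le\ 5+\tfrac23z^*-19\beta+\Delta+7\sigma.\tag{10}$$

At the prices of Lemma 8, and averaging over the disutility, a ride from the hub to $\mathsf Z$ yields $40+a$. A ride to $\mathsf B$ yields at most $40+a-19\beta+\Delta+7\sigma$. The latter has probability $\mathbb EG/(kS_{\mathsf H})\ge(0.46-\sigma)/2\ge\frac15$. Therefore

$$\mathcal V(\mathsf H)\le(40+a)(1-\sigma/4)-\tfrac{19}5\beta+8\sigma\le40-\tfrac45\beta-2\sigma<40.$$

Now let $t=1$. Events at $\mathsf O$ are independent of $\Delta$. By Lemma 8 and (10), accepting an offer there yields at most $g_{\mathsf O}-19\beta_1+8\sigma\le-10\beta_1$. ∎

**The deviation spreads back to the first period.** Suppose that junction drivers go to $\mathsf Q$ after every history of some period $t$ with $2\le t\le T-2$. By Lemma 10, a junction driver in period $t-1$ gets negative utility from $\mathsf H$, and she gets nonnegative utility from $\mathsf Q$. So $\mathsf Q$ is her unique best response.

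Suppose $\sigma\ge\theta^{2^{T-2}}$. Then (9) makes $\mathsf Q$ the unique best response in period $T-2$. By induction, junction drivers always choose $\mathsf Q$ in every exact equilibrium. By Lemma 10, no rider at $\mathsf O$ is served.

For existence, define a profile as follows. Junction drivers go to $\mathsf Q$. Drivers at $\mathsf A$ and $\mathsf H$ accept everything, and drivers at $\mathsf O$ accept nothing. Empty drivers take the zero-cost road.

It remains to set thresholds at $\mathsf Q$ in states where offers are possible. Let $m(x)$ be the expected utility of accepting an offer, before disutility, when the other drivers use threshold $x$. This function depends only on the state. It is continuous, since the offer probability is bounded away from zero. Use a fixed point of $x\mapsto\min(1,m(x)^+)$ as the common threshold.

This profile is symmetric and Markov. By Lemma 10, every decision in it is an exact best response, except possibly at the junction in period $T-2$. By (9), the gain from deviating there is at most $3\beta_{T-1}-10\sigma$. This is at most $\epsilon$ when $\epsilon+\sigma\ge\theta^{2^{T-2}}$. So the profile is an $\epsilon$-equilibrium, and it is exact under the hypothesis of part 2.

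**The refused trips were worth serving.**

**Lemma 11.** *In this market, the expected volumes of any profile form a plan whose value (1) is at least the profile's expected welfare.*

*Proof.* Flow conservation holds in expectation. If $G$ riders are served on a road, their total value is at most $pG+\sum_j(V_j-p)^+$ for every $p$, where the sum is over the values of all potential riders. With $g=\mathbb EG/k$ and $p=P(g)$, this bound has mean $kU(g)$.

Likewise, if $G$ drivers at a location carry riders, their total disutility is at least $xG-\sum_i(x-X_i)^+$, where the sum is over all drivers there. Take $g=\mathbb EG/k$ and $x=g/S$, where $S$ is the expected supply. The bound then has mean $kg^2/(2S)$. ∎

Take this plan for any of the equilibria above. In period 1 it sends all drivers at $\mathsf O$ to the exit. Let a volume $\beta_1$ of them carry the riders to $\mathsf B$ instead, and then continue empty through $\mathsf A$ to $\mathsf Z$. Extra empty drivers only lower the disutility terms in (1), so the value rises by at least

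$$8\beta_1-6\beta_1-\beta_1^2/2\ge\beta_1=10^{-4}\theta.$$

This proves Theorem 2. ∎

### 5.3 Other Prices and Other Perturbations

**Proposition 1.** *Theorem 2 remains true if the SSP prices are replaced by any pricing policy under which optimal welfare is attainable from every state of the fluid model.*

*Proof.* By Lemmas 1 and 11, attaining optimal welfare requires the ride volumes $g^*$. Consider a road with $g^*>0$. A price above $P(g^*)$ produces too few requests. A price below it lowers the mean value of the served riders, so that their total value is less than $U(g^*)$. The policy therefore agrees with SSP on this road.

The only road with riders on which $g^*$ can vanish is $\mathsf Q\to\mathsf A$, when $z\le0$ or $t=T$. The proof of Theorem 2 holds for any price there. ∎

**Model error.** Suppose the true cost of $\mathsf J\to\mathsf H$ in period $T-2$ exceeds the platform's figure by $\theta^{2^{T-2}}$. Then (9) makes $\mathsf Q$ strictly better in that period, even when $\sigma=0$. So all exact equilibria lose at least $10^{-4}\theta$ for every $k\ge10^8\theta^{-2}$, including $k=\infty$.

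**A single market for all $\epsilon$.** Let $\omega_1=j\ge1$ with probability $6/(\pi j)^2$, and in that scenario use the market with $\theta=2^{-j}$. Given a small $\epsilon>0$, take the least $j$ with $2^{-j}\le\epsilon^{2^{2-T}}$. In the fluid model, play our equilibrium in scenario $j$. In the other scenarios follow the plan, which is an exact equilibrium by [2, Theorem 1]. The expected loss is $\Omega\big(\epsilon^{2^{2-T}}/\log^2(1/\epsilon)\big)$. We do not know whether a fixed market with finitely many scenarios can attain this exponent.

## A Properties of the Fluid Optimization Problem

### A.1 Proof of Lemma 1

For fixed prices $p$, let $\Pi_p(\pi)$ be the value (1) of a plan $\pi$ with each $U(g)$ replaced by $pg$. At a location where a fraction $\phi$ of drivers carry riders,

$$\sum_d(p_{\ell d}g_{\ell d}+q_{\ell d}f_{\ell d})-\tfrac C2S_\ell\phi^2\ \le\ S_\ell\big(b_\ell+\phi y_\ell-\tfrac C2\phi^2\big)\ \le\ S_\ell\eta_\ell.$$

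Equality holds exactly under (3). Summing over locations and periods and taking expectations, the continuation terms telescope to give

$$\Pi_p(\pi)\le S\cdot\eta+\mathbb E\sum_{\tau>t}\bar M\cdot\eta,\tag{11}$$

where each $\eta$ is computed from $p$ by (2). Equality is attainable, since a plan satisfying (3) for the prices $p$ can be built forward in time. So (3) characterizes the maximizers of $\Pi_p$.

The objective (1) is a differentiable concave function of $g$, with derivatives $P(g)$, minus a convex cost. A plan therefore maximizes it exactly when it maximizes $\Pi_p$ for its own prices $p=P(g)$.

Finally, if $g_{\ell d}>0$, then (3) gives $p_{\ell d}\ge y_\ell>0$, so $g_{\ell d}<\bar D_{\ell d}$. Since $U_{\ell d}$ is strictly concave on $[0,\bar D_{\ell d}]$, optimal ride volumes are unique. ∎

### A.2 Proof of Lemma 2

Let $\pi,\pi'$ be optimal plans from $S,S'$, with prices $p,p'$. By (11),

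$$\Pi_p(\pi')-\Pi_p(\pi)\le\eta\cdot(S'-S).$$

By concavity of $U$, the left side is at least $\Phi(\omega_t,S')-\Phi(\omega_t,S)$. This proves part 1.

Add the same inequality with the two plans exchanged. The costs cancel, and since each $P$ is nonincreasing and $\Lambda$-Lipschitz,

$$(\eta-\eta')\cdot(S'-S)\ \ge\ \mathbb E\sum_{\tau,\ell,d}(p_{\ell d}-p'_{\ell d})(g'_{\ell d}-g_{\ell d})\ \ge\ \frac1\Lambda\mathbb E\sum_{\tau,\ell,d}(p_{\ell d}-p'_{\ell d})^2.$$

Recursion (2) can be written as $\eta_\ell=\mathbb E_X\max_d[q_{\ell d}+(p_{\ell d}-X)^+]$. Backward induction therefore gives

$$\|\eta-\eta'\|_\infty\le\mathbb E\sum_\tau\max_{\ell,d}|p_{\ell d}-p'_{\ell d}|.$$

Part 2 follows by the Cauchy–Schwarz inequality. ∎

## B Matching Process Details

We prove Lemma 3, dropping the index $\ell$. Parts 2–4 are trivial if $g^*_d=0$. Otherwise let $\lambda=g^*_d/\sum_{d'}g^*_{d'}$ be the share of pool $d$, so that $\lambda Sx^*/C=g^*_d$. Rides never exceed requests, so $g_d\le g^*_d$.

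**The fluid model.** Part 1 is immediate. With threshold $x$, the first stage makes offers to a volume $\min(\lambda S,g^*_dC/x)\ge g^*_d$ and serves a volume $\min(\lambda Sx/C,g^*_d)$. The second stage only adds offers and rides. This gives parts 2 and 3. Part 4 follows from $x^*/x\ge1-\nu/x^*$ and $g^*_d/x^*\le S/C$.

**Finite markets.** Generate the pools and their orders from one random permutation of the drivers at each location. Pool $d$ has $N_d$ drivers, with $|N_d-\lambda kS|\le1$. Its $R$ requests are served by its first $R$ willing drivers, or by all of them if there are fewer.

*Part 1.* A driver's offer depends only on the requests and on the drivers ahead of her, and her decision changes the trip of at most one other driver. Changing one disutility, transposing two drivers, or adding one request changes $k\hat n$ by $O(1)$.

We use the bounded differences inequality [6] in the following form. Consider a function of $m$ independent variables and of independent uniform permutations of $m$ items in total. Suppose that changing one variable or making one transposition changes it by at most $c$. Then it deviates from its mean by more than $s$ with probability at most $2\exp(-s^2/(4mc^2))$.

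Given the request counts, $k\hat n$ is thus within $O(\sqrt{k\log k})$ of its conditional mean, except with probability $k^{-2}/2$. That mean is $O(1)$-Lipschitz in the counts. The counts are Poisson with means $O(k)$, so they are within $O(\sqrt{k\log k})$ of their means, except with probability $k^{-2}/2$. This proves part 1.

*Part 2.* At least $\min(R,N_d)$ drivers get an offer, and they are determined by position alone. Since $N_d\ge kg^*_d-1$, (7) gives $kSr^i_d\ge kg^*_d-O(\sqrt k)$.

*Part 3.* The number $Y$ of willing drivers in the pool has mean at least $N_d(x^*-\nu)/C\ge kg^*_d-O(1+k\nu)$. By bounded differences, its standard deviation is $O(\sqrt k)$. Apply (7) to the number of rides, $\min(Y,R)$.

*Part 4.* Put $\mu=kg^*_d$, and condition on driver $i$ being in the pool. The number $w$ of other willing drivers is stochastically dominated by a binomial variable with $N_d$ trials and success probability $\min(1,(x^*+\nu)/C)$. Hence

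$$\mathbb E(w+1-\mu)^++\mathbb E(\mu-R)^+=O(k\nu+\sqrt k).$$

Moreover,

$$\min\Big(1,\frac R{w+1}\Big)\ge\min\Big(1,\frac R\mu\Big)\min\Big(1,\frac\mu{w+1}\Big)\ge1-\frac{(\mu-R)^++(w+1-\mu)^+}{\mu}.$$

By (4), her conditional offer probability is at least $1-O(\nu+\alpha)/g^*_d$. She is in the pool with probability at least $\lambda-1/(kS)$. Therefore

$$r^i_d\,\frac{x^*}C\ \ge\ \frac{g^*_d}S\Big(1-\frac{O(\nu+\alpha)}{g^*_d}\Big)-\frac1{kS}\ =\ \frac{g^*_d}S-O(\nu+\alpha).\qquad∎$$
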